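\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\wh}{\hat}

\begin{document}

\title{\Large\textbf{A Short Proof of the Error Bound for\\
Prediction-Powered Conditional Inference}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the nonasymptotic error bound of Sui, Zhou, Zhou, and
Dai for prediction-powered conditional inference. The proof uses one deviation
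inequality that holds for all localization weights at once. Applied to the normal
equation, it shows that the learned weight is close to the population weight.
Applied to the estimating equation, it bounds every stochastic term. The argument
needs no operator Bernstein inequality, resolvent expansion, U-statistic, or
empirical Jacobian. It covers the estimators with and without sample splitting
together, under the original assumptions and with smaller constants. Asymptotic
normality follows from the same estimates. Its original form requires a continuity
condition on the population Jacobian, and we show by example that this condition
cannot be omitted.
\end{abstract}

\section{Introduction}
\noindent
When outcomes are expensive and covariates are cheap, a machine-learning predictor
can stand in for the missing outcomes, with a small labeled sample correcting its
errors \citep{angelopoulos}. \citet{sui} carry this idea over to conditional
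targets such as $\EE[Y|X=x_0]$. Their method, prediction-powered conditional
inference (PPCI), learns from the covariates a weight that concentrates near $x_0$
and then solves a weighted estimating equation. Their main result (Theorem~1)
bounds the error of the solution by a moment estimation error, a weight estimation
error, and a regularization bias. It yields the pointwise minimax rate up to
logarithms when unlabeled data are abundant, and it underlies their confidence
intervals.

The only proof of this result that we know is the original one, which passes
through eleven lemmas. It controls the empirical covariance operator, expands its
resolvent to second order, bounds three error terms by separate arguments, and
repeats the analysis for the empirical Jacobian. The version without sample
splitting (their Theorem~4) also uses concentration of degenerate U-statistics.

In this paper, we prove both versions from one proposition and one lemma. Two
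observations make this possible. First, a weighted sample average is linear in the
weight, so its deviation can be bounded for all weights simultaneously, at a price
proportional to the distance from the population weight. The error of the learned
weight is itself such a deviation. It therefore bounds itself and tends to zero,
after which the dependence between weights and data plays no role. Second, a root
is located by the values of the estimating equation, so only the population
Jacobian has to be bounded below.

The ingredients have a history. We work in the penalized inner product that
\citet{eggermont} and \citet{shang} use for smoothing splines, and our form of the
normal equation is close to the functional Bahadur representation of the latter.
Applying a Hilbert-space Bernstein inequality to vectors and Hilbert--Schmidt
operators is standard in kernel ridge regression \citep{caponnetto,smale}. Kernel
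ridge weights are studied as balancing weights by \citet{hirshberg}, and
\citet{tuo} give pointwise rates and limit laws for kernel ridge regression.
Handling roots through signs and increments is classical
\citep{huber,vandervaart}. Appendix~\ref{app:compare} lists what we keep from
\citet{sui}. Our contribution is the reduction of their theorem to
Lemma~\ref{lem:key}.

Section~\ref{sec:bg} fixes the setting, Section~\ref{sec:ppci} recalls the method,
Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion}
concludes. The proofs and two examples are in the appendices.

\section{Background}\label{sec:bg}

\subsection{Notations}
\noindent
The pair $(X,Y)$ has law $\rho$ on $\cX\times\cY$, where $\cX\subset\RR^d$ is a
convex body. The marginal $\rho_X$ has a density bounded away from zero and
infinity. We write $Pg$ for the integral of $g$ against $\rho$; if $g$ depends on
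the data, the data are held fixed. The average over a sample $S$ is $P_S$, and the
average over the labeled sample is $P_n$. Limits are taken as $n,N\to\infty$.
Constants $C$, and those implied by $O$, $\lesssim$, and $\asymp$, do not depend
on $n$, $N$, $\lambda$, or $\theta$.

\subsection{Reproducing Kernel Hilbert Space (RKHS)}
\noindent
Let $\cH$ be a separable RKHS on $\cX$ with measurable kernel $K$, and put
$K_x=K(x,\cdot)$ and $\kappa^2=\sup_xK(x,x)<\infty$. The operator
$T_Kg=P\{g(X)K_X\}$ satisfies $\langle g,T_Kh\rangle_\cH=P(gh)$. For $\lambda>0$,
let $\cH_\lambda$ be the space $\cH$ with the inner product
\[
\langle g,h\rangle_\lambda=P(gh)+\lambda\langle g,h\rangle_\cH
=\langle g,(T_K+\lambda I)h\rangle_\cH .
\]
Put $w_x=(T_K+\lambda I)^{-1}K_x$ and $L=\sup_x\|w_x\|_\lambda^2$. Then
\begin{equation}\label{eq:repro}
g(x)=\langle w_x,g\rangle_\lambda,\qquad
\|g\|_\infty\le\sqrt L\,\|g\|_\lambda\qquad(g\in\cH).
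\end{equation}

\subsection{Conditional Inference Target and Data}
\noindent
Fix an interior point $x_0$ of $\cX$ and an estimating function $\ell(y;\theta)$
with a scalar parameter. Let $\eta(x;\theta)=\EE[\ell(Y;\theta)|X=x]$. The target
$\theta_0$ is the root of $\eta(x_0;\cdot)$. A predictor $f:\cX\to\cY$ splits
$\ell_\theta=\ell(Y;\theta)$ into a residual part and a prediction part,
\[
r_\theta=\ell(Y;\theta)-\ell(f(X);\theta),\qquad u_\theta=\ell(f(X);\theta).
\]

\begin{assumption}\label{as:sample}
We observe $n$ labeled pairs with law $\rho$ and $N$ unlabeled covariates with law
$\rho_X$, all independent. The predictor $f$ is fixed.
\end{assumption}

\noindent
\citet{sui} also allow for a cross-fitted predictor, but their estimator and
proofs are written for one fixed $f$. We return to this after
Theorem~\ref{thm:main}.

\section{Prediction-Powered Conditional Inference}\label{sec:ppci}

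\subsection{RKHS Localization}
\noindent
The population weight is $w=w_{x_0}$, and the localized moment is
$\eta_\lambda(\theta)=P(w\ell_\theta)=P\{w\,\eta(\cdot;\theta)\}$. Define
\[
Q=Pw^2,\qquad D=\|w\|_\lambda^2,\qquad
\beta=\lambda\|w\|_\cH=\sqrt{\lambda(D-Q)}.
\]
Here $Q$ and $D$ are the quantities $Q(x_0;\lambda)$ and $D(x_0;\lambda)$ of
\citet{sui}. We have $Q\le D\le L$ and $\beta^2\le\lambda L$. By
\eqref{eq:repro}, $\|w\|_\infty\le L$ and
\begin{equation}\label{eq:bias}
|g(x_0)-P(wg)|=\lambda|\langle w,g\rangle_\cH|\le\beta\|g\|_\cH\qquad(g\in\cH).
\end{equation}

\subsection{Estimation and Inference}
\noindent
For $j=1,2$, a weight is learned from a training sample $S_j$ of covariates,
\[
\wh w_j=(\wh T_j+\lambda I)^{-1}K_{x_0},\qquad \wh T_jg=P_{S_j}\{g(X)K_X\},
\]
and is evaluated on the labeled sample and on an unlabeled sample $U_j$:
\begin{equation}\label{eq:moment}
\wh\eta_\lambda(\theta)=\frac12\sum_{j=1}^2
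\big\{P_n(\wh w_jr_\theta)+P_{U_j}(\wh w_ju_\theta)\big\}.
\end{equation}
The PPCI estimator $\wh\theta$ solves $\wh\eta_\lambda(\theta)=0$. The two
procedures of \citet{sui} are the following cases, where $M$ counts the covariates
used for training.
\begin{center}
\begin{tabular}{llll}
\toprule
 & $S_j$ & $U_j$ & $M$\\
\midrule
Two-fold & the $j$th half of the unlabeled data & the other half & $N$\\
No-split & all $n+N$ covariates & all unlabeled data & $n+N$\\
\bottomrule
\end{tabular}
\end{center}
The halves are chosen independently of the data. In both cases $|S_j|\ge M/2$ and
$|U_j|\ge N/2$.

For inference, put $\bar w=(\wh w_1+\wh w_2)/2$ and
$\wh J_\lambda=\partial_\theta\wh\eta_\lambda$. Let $\wh\sigma_{Y-f}^2$ be the
sample variance of the $n$ labeled values of $\bar wr_{\wh\theta}$. Let
$\wh\sigma_f^2$ be that of the $N$ unlabeled values of $\wh w_ju_{\wh\theta}$,
with $\wh w_j$ used on $U_j$. The confidence interval is
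\[
\cC=\Big(\wh\theta\pm z_{1-\alpha/2}\,\wh V^{1/2}/|\wh J_\lambda(\wh\theta)|\Big),
\qquad \wh V=\wh\sigma_{Y-f}^2/n+\wh\sigma_f^2/N,
\]
where $z_{1-\alpha/2}$ is a standard normal quantile.

\section{Theoretical Guarantees}\label{sec:theory}

\subsection{Convergence Rates of Estimation}
\noindent
The regularity conditions and their numbering are those of \citet{sui}.

\begin{assumption}\label{as:bound}
The target $\theta_0$ is interior to a compact interval $\Theta_0$ on which
$B_{Y-f}(\theta)=\sup|r_\theta|$ and $B_f(\theta)=\sup|u_\theta|$ are bounded.
\end{assumption}

\begin{assumption}\label{as:deriv}
The functions $r_\theta$ and $u_\theta$ are continuously differentiable in
$\theta\in\Theta_0$, with derivatives bounded in absolute value by a constant $G$.
\end{assumption}

\begin{assumption}\label{as:jac}
For all small $\lambda$, the Jacobian $J_\lambda=\partial_\theta\eta_\lambda$
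satisfies $0<c_J\le|J_\lambda|\le C_J$ on $\Theta_0$.
\end{assumption}

\begin{assumption}\label{as:kernel}
We have $\|\eta(\cdot;\theta)\|_\cH\le B_\eta$ on $\Theta_0$, and $\cH$ is the
Sobolev space $H^m(\cX)$, $m>d/2$, with an equivalent norm. Moreover,
$K(x,x')=\sum_k\mu_k\phi_k(x)\phi_k(x')$, where $\mu_k\asymp k^{-2m/d}$ and the
$\phi_k$ are uniformly bounded and orthonormal in $L^2(\rho_X)$.
\end{assumption}

\begin{assumption}\label{as:var}
For $\theta\in\Theta_0$, $\Var(\ell_\theta|X)\ge\underline\sigma^2>0$ almost
surely.
\end{assumption}

\noindent
The kernel conditions enter only through the following fact.

\begin{proposition}\label{prop:order}
Under Assumption~\ref{as:kernel}, $Q\asymp L\asymp\lambda^{-d/(2m)}$ as
$\lambda\to0$.
\end{proposition}

\noindent\textbf{Nonasymptotic Upper Bound.}
The next theorem holds for both procedures.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:sample}--\ref{as:kernel} hold, and let $\lambda\to0$ with
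\begin{equation}\label{eq:rate}
\lambda^{-1}=o\left(\Big(\frac{M}{\log M}\Big)^{m/d}\wedge
\Big(\frac{n\wedge N}{\log M}\Big)^{2m/d}\right).
\end{equation}
For all large $n,N$, the function $\eta_\lambda$ has exactly one root
$\theta_\lambda$ in $\Theta_0$. Put
\[
s=\frac{5}{c_J}\sqrt{Q\log M}
\left(\frac{B_{Y-f}(\theta_\lambda)}{\sqrt n}+\frac{B_f(\theta_\lambda)}{\sqrt N}
+\frac{\kappa\|\eta(\cdot;\theta_\lambda)\|_\cH}{\sqrt M}\right).
\]
For all large $n,N$, the following hold with probability at least $1-1/M$.
\begin{enumerate}
\item[(a)] The function $\wh\eta_\lambda$ has a root $\wh\theta\in\Theta_0$ with
\begin{equation}\label{eq:main}
|\wh\theta-\theta_0|\le s+\frac1{c_J}\|\eta(\cdot;\theta_0)\|_\cH
\sqrt{\lambda(D-Q)}.
\end{equation}
\item[(b)] Every root of $\wh\eta_\lambda$ in $\Theta_0$ satisfies
\eqref{eq:main} with $s\vee M^{-1}$ in place of $s$.
\end{enumerate}
\end{theorem}

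\noindent
Three remarks relate this to the original statement. First, for $M=N$, condition
\eqref{eq:rate} is the hypothesis of Theorem~1 of \citet{sui}. That theorem
asserts \eqref{eq:main} with probability at least $1-56/N-4/n^2-8/N^2$ and with
$s$ replaced by
\[
\frac{8\sqrt2}{c_J}\sqrt{Q\log(n+N)}
\left(\frac{B_{Y-f}(\theta_\lambda)}{\sqrt n}+\frac{B_f(\theta_\lambda)}{\sqrt N}\right)
+\frac{32\sqrt2}{c_J}\kappa\|\eta(\cdot;\theta_\lambda)\|_\cH
\sqrt{\frac{D\log N}{N}}.
\]
This is at least $s$, because $Q\le D$. The case $M=n+N$ gives their Theorem~4 in
the same way; there the constants are $8\sqrt2$ and $32$, and the probability is
$1-30/M$.

Second, \citet{sui} take $\wh\theta$ to be the locally unique root in $\Theta_0$.
Whenever the root is unique, it is the one in (a). We do not need uniqueness,
since by (b) every root obeys \eqref{eq:main} once $s\ge1/M$. The envelopes are
continuous in $\theta$ and $\theta_\lambda\to\theta_0$, so eventually $s\ge1/M$ if
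$B_f(\theta_0)>0$, or if $B_{Y-f}(\theta_0)>0$ and $n\le M^2$. Thus, for
$n\le M^2$, the only exception is $\ell(\cdot;\theta_0)\equiv0$. In that case both
uniqueness and the bound \eqref{eq:main} for an arbitrary root can fail
(Example~\ref{ex:roots}), so the term $M^{-1}$ in (b) cannot be deleted.

Third, the proof extends to predictors cross-fitted as in \citet{zrnic}. Cut the
labeled sample into a fixed number of equal folds, give each fold a predictor
trained on the others, and average the resulting moments \eqref{eq:moment}.
Suppose that $B_{Y-f}$, $B_f$, and $G$ are nonrandom bounds valid for all these
predictors. Then the estimates \eqref{eq:center}--\eqref{eq:incr} below hold for
each fold conditionally on its predictor, and they survive averaging. Hence
Theorem~\ref{thm:main} holds with the fold size in place of $n$ in $s$.

\subsection{Coverage Guarantees of Confidence Interval}
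\noindent
Let $V=\Var(wr_{\theta_\lambda})/n+\Var(wu_{\theta_\lambda})/N$, and let
$\wh\theta$ be any measurable choice of root in $\Theta_0$.

\begin{theorem}\label{thm:clt}
Add to the conditions of Theorem~\ref{thm:main} that Assumption~\ref{as:var}
holds, $n=o(N/\log N)$, and $\lambda=o(1/n)$. Then
\begin{equation}\label{eq:clt1}
\eta(x_0;\wh\theta)/\sqrt V\rightsquigarrow N(0,1).
\end{equation}
If also
\begin{equation}\label{eq:equi}
J_\lambda(\theta)-J_\lambda(\theta_0)\to0\quad\text{as }
(\lambda,\theta)\to(0,\theta_0),
\end{equation}
then
\begin{equation}\label{eq:clt2}
J_\lambda(\theta_\lambda)(\wh\theta-\theta_0)/\sqrt V\rightsquigarrow N(0,1).
\end{equation}
\end{theorem}

\noindent
Theorems~3 and~5 of \citet{sui} state \eqref{eq:clt2} without \eqref{eq:equi}.
Their proofs use such a condition implicitly when they replace the Jacobian at an
intermediate point by its value at $\theta_\lambda$. Example~\ref{ex:clt}
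satisfies all of their stated assumptions and has the limit $N(0,1/4)$.

\begin{corollary}\label{cor:ci}
In the setting of Theorem~\ref{thm:clt}, suppose that \eqref{eq:equi} holds and
that $\partial_\theta\ell(y;\theta)$ is Lipschitz in $\theta\in\Theta_0$,
uniformly in $y$. Then the root is unique with probability tending to one, and
$\Pr(\theta_0\in\cC)\to1-\alpha$.
\end{corollary}

\noindent
Both added conditions hold for the conditional mean, log-odds, and expected
shortfall considered by \citet{sui}. In each case
$\partial_\theta\ell=-p'(\theta)$ for a smooth function $p$. Hence
$J_\lambda(\theta)=-p'(\theta)Pw$, and $Pw\to1$ by \eqref{eq:bias}. Neither
condition is used in Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:conclusion}
\noindent
Under \eqref{eq:rate}, the error $\|\wh w_j-w\|_\lambda$ tends to zero even though
$\|w\|_\lambda$ diverges. This is why learning the weight is harmless and why
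sample splitting makes no difference to the proof. Our argument uses
$L^2\log M/M\to0$ to reach this conclusion. It leaves open whether the error bound
persists under the weaker requirement $L\log M/(n\wedge N)\to0$ alone.

\appendix

\section{Proofs of Theoretical Results}\label{app:proofs}

\subsection{Proofs of the Results in Section~\ref{sec:theory}}

\begin{proof}[Proof of Proposition~\ref{prop:order}]
Let $\tau=d/(2m)<1$. In the eigenbasis of $T_K$,
\[
\|w_x\|_\lambda^2=\sum_k\frac{\mu_k\phi_k(x)^2}{\mu_k+\lambda}
\lesssim\sum_k\min\{1,k^{-1/\tau}/\lambda\}\lesssim\lambda^{-\tau}.
\]
Thus $Q\le L\lesssim\lambda^{-\tau}$ and $\beta^2\lesssim\lambda^{1-\tau}$.

For the lower bound, fix $\psi\in C_c^\infty(\RR^d)$ with $\psi(0)=1$. Let
$g(x)=\psi((x-x_0)/h)$, where $h^{2m}=c\lambda\le1$. By scaling,
$Pg^2\le C(c\lambda)^\tau$ and $\|g\|_\cH^2\le C(c\lambda)^{\tau-1}$, with $C$
independent of $c$. Hence $\beta\|g\|_\cH\le1/2$ if $c$ is a large enough
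constant. Now \eqref{eq:bias} gives $1/2\le P(wg)\le\sqrt{Q\,Pg^2}$, so
$Q\gtrsim\lambda^{-\tau}$.
\end{proof}

\noindent\textbf{Technical lemma.}
By Proposition~\ref{prop:order}, condition \eqref{eq:rate} says that
\[
\delta:=L\sqrt{\frac{\log M}{M}}+\sqrt{\frac{L\log M}{n\wedge N}}\ \to\ 0 .
\]

\begin{lemma}[Deviation bound for all weights]\label{lem:key}
Under the conditions of Theorem~\ref{thm:main}, the following holds for all large
$n,N$. Let $S$ be an i.i.d.\ sample from $\rho$ or $\rho_X$ with
$|S|\ge(n\wedge N)/2$. Let $a$ be a nonrandom measurable function of one
observation, with values in a separable Hilbert space and with $\|a\|\le A$. Then,
with probability at least $1-4M^{-4}$,
\begin{equation}\label{eq:key}
\|(P_S-P)\{v(X)a\}\|\le3A\sqrt{\frac{\log M}{|S|}}
\Big(\sqrt Q+\sqrt L\,\|v-w\|_\lambda\Big)\qquad\text{for all }v\in\cH.
\end{equation}
\end{lemma}

\noindent
The proof is in Appendix~\ref{app:lemma}. Since \eqref{eq:key} holds for all $v$
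at once, we may take $v=\wh w_j$ even when $\wh w_j$ depends on $S$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The Jacobian $J_\lambda$ is continuous, so after a change of sign we may assume
that $J_\lambda\ge c_J$ on $\Theta_0$. By \eqref{eq:bias},
$|\eta_\lambda(\theta_0)|\le\beta\|\eta(\cdot;\theta_0)\|_\cH\to0$. Hence
$\eta_\lambda$ eventually has exactly one root $\theta_\lambda\in\Theta_0$, and
\begin{equation}\label{eq:poproot}
|\theta_\lambda-\theta_0|\le\beta\|\eta(\cdot;\theta_0)\|_\cH/c_J.
\end{equation}
Since $s=O(\delta)$, the points $\theta_\lambda\pm s$ eventually lie in
$\Theta_0$. Choose a nonrandom $M^{-2}$-net $\Gamma\subset\Theta_0$ that has
$O(M^2)$ points and contains both of them. Also define
\[
b(x)=P\{w_x\,\eta(\cdot;\theta_\lambda)\}
=\langle K_x,(T_K+\lambda I)^{-1}T_K\,\eta(\cdot;\theta_\lambda)\rangle_\cH .
\]
The operator here is a contraction, so
$|b|\le\kappa\|\eta(\cdot;\theta_\lambda)\|_\cH$.

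Apply Lemma~\ref{lem:key}, for $j=1,2$ and all $\theta\in\Gamma$,
\begin{itemize}
\item on $S_j$, to $a=w_X\in\cH_\lambda$ and to $a=b$;
\item on the labeled sample, to $a=r_{\theta_\lambda}$ and to
$a=r_\theta-r_{\theta_\lambda}$;
\item on $U_j$, to $a=u_{\theta_\lambda}$ and to $a=u_\theta-u_{\theta_\lambda}$.
\end{itemize}
The total failure probability is $O(M^{-2})$, which is eventually below $1/M$. We
work on the event that none of these bounds fails. The rest of the proof is
deterministic.

\smallskip
\noindent\textit{Step 1: the weight error bounds itself.}
Let $\Delta_j=\wh w_j-w$. The equation
$(\wh T_j+\lambda I)\wh w_j=(T_K+\lambda I)w$ rearranges to
$(T_K+\lambda I)\Delta_j=-(\wh T_j-T_K)\wh w_j$, that is,
\begin{equation}\label{eq:normal}
\Delta_j=-(P_{S_j}-P)\{\wh w_j(X)\,w_X\}.
\end{equation}
Use \eqref{eq:key} with $a=w_X$, $A=\sqrt L$, and $v=\wh w_j$. Since $Q\le L$ and
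$|S_j|\ge M/2$, it gives $\|\Delta_j\|_\lambda\le5\delta(1+\|\Delta_j\|_\lambda)$.
Once $\delta\le1/10$, therefore,
\begin{equation}\label{eq:delta}
P|\Delta_j|\le\|\Delta_j\|_\lambda\le10\delta .
\end{equation}
As $L\asymp Q$, we eventually have $3(\sqrt Q+10\delta\sqrt L)\le\sqrt{10Q}$. So
for each real-valued $a$ in the list, on its sample $S$, \eqref{eq:key} becomes
\begin{equation}\label{eq:scalar}
|(P_S-P)(\wh w_ja)|\le\sup|a|\,\sqrt{10\,Q\log M/|S|}.
\end{equation}

\noindent\textit{Step 2: the moment at $\theta_\lambda$.}
Since $r_\theta+u_\theta=\ell_\theta$,
\begin{equation}\label{eq:decomp}
\wh\eta_\lambda(\theta)-\eta_\lambda(\theta)=\frac12\sum_{j=1}^2
\Big[(P_n-P)(\wh w_jr_\theta)+(P_{U_j}-P)(\wh w_ju_\theta)
+P(\Delta_j\ell_\theta)\Big].
\end{equation}
Applying the bounded linear functional
$g\mapsto P\{g\,\eta(\cdot;\theta_\lambda)\}$ to \eqref{eq:normal} gives
\begin{equation}\label{eq:third}
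P(\Delta_j\ell_{\theta_\lambda})=-(P_{S_j}-P)(\wh w_jb).
\end{equation}
Thus, at $\theta=\theta_\lambda$, all three terms in \eqref{eq:decomp} are covered
by \eqref{eq:scalar}. They produce the three terms of $c_Js$, with a constant at
most $\sqrt{20}<4.5$ in place of $5$. Hence
\begin{equation}\label{eq:center}
|\wh\eta_\lambda(\theta_\lambda)|\le0.9\,c_Js .
\end{equation}

\noindent\textit{Step 3: increments.}
Let $R(\theta)=\wh\eta_\lambda(\theta)-\eta_\lambda(\theta)
-\wh\eta_\lambda(\theta_\lambda)$, the increment of \eqref{eq:decomp} from
$\theta_\lambda$ to $\theta$. The increments of $r_\theta$ and $u_\theta$ are at
most $G|\theta-\theta_\lambda|$ in absolute value. Using \eqref{eq:scalar} for the
first two terms and \eqref{eq:delta} for the third,
\begin{equation}\label{eq:grid}
|R(\theta)|\le C\delta\,|\theta-\theta_\lambda|\qquad(\theta\in\Gamma).
\end{equation}
By \eqref{eq:repro} and \eqref{eq:delta}, $\|\wh w_j\|_\infty=O(L)$, so $R$ is
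$O(L)$-Lipschitz. Moving to the nearest point of $\Gamma$ therefore changes $R$ by
$O(LM^{-2})=O(\delta/M)$. After enlarging $C$,
\begin{equation}\label{eq:incr}
|R(\theta)|\le C\delta\,\big(|\theta-\theta_\lambda|\vee M^{-1}\big)
\qquad(\theta\in\Theta_0).
\end{equation}

\noindent\textit{Step 4: conclude.}
Take $n,N$ so large that $C\delta\le0.1\,c_J$. At the points
$\theta_\lambda\pm s$, \eqref{eq:center} and \eqref{eq:grid} give
$|\wh\eta_\lambda-\eta_\lambda|\le c_Js$, while
$\pm\eta_\lambda(\theta_\lambda\pm s)\ge c_Js$. Therefore
\[
\wh\eta_\lambda(\theta_\lambda-s)\le0\le\wh\eta_\lambda(\theta_\lambda+s),
\]
and there is a root within $s$ of $\theta_\lambda$. Next, let
$\theta\in\Theta_0$ be any root with $|\theta-\theta_\lambda|\ge1/M$. By
\eqref{eq:center} and \eqref{eq:incr},
\[
c_J|\theta-\theta_\lambda|\le|\eta_\lambda(\theta)|
=|\wh\eta_\lambda(\theta_\lambda)+R(\theta)|
\le0.9\,c_Js+0.1\,c_J|\theta-\theta_\lambda|,
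\]
so $|\theta-\theta_\lambda|\le s$. Adding \eqref{eq:poproot} proves (a) and (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
We use the event of the previous proof, whose probability tends to one.

\smallskip
\noindent\textit{Step 1: the variance.}
Conditioning on $X$ gives $\Var(wr_{\theta_\lambda})\ge\underline\sigma^2Q$. Both
variances in $V$ are $O(Q)$, and $n=o(N)$. Hence
$V=(1+o(1))\Var(wr_{\theta_\lambda})/n\asymp L/n\to0$. In particular,
$1/M=O(\sqrt V)$ and $\beta\le\sqrt{\lambda L}=o(\sqrt V)$.

\smallskip
\noindent\textit{Step 2: the moment at $\theta_\lambda$.}
By \eqref{eq:scalar} and \eqref{eq:third}, the last two terms of
\eqref{eq:decomp} at $\theta_\lambda$ are $O(\sqrt{Q\log M/N})=o(\sqrt V)$. In the
first term, replacing $\wh w_j$ by $w$ costs
\[
|\langle\Delta_j,(P_n-P)(r_{\theta_\lambda}w_X)\rangle_\lambda|
\le10\delta\cdot O_p(\sqrt{L/n})=o_p(\sqrt V),
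\]
because $\EE\|(P_n-P)(r_{\theta_\lambda}w_X)\|_\lambda^2\lesssim L/n$. What
remains is $(P_n-P)(wr_{\theta_\lambda})$. This is a sum of independent centered
terms, each bounded by $O(L/n)=o(\sqrt V)$. Lindeberg's theorem gives
$\wh\eta_\lambda(\theta_\lambda)/\sqrt V\rightsquigarrow N(0,1)$.

\smallskip
\noindent\textit{Step 3: conclude.}
We have $\eta_\lambda(\wh\theta)=-\wh\eta_\lambda(\theta_\lambda)-R(\wh\theta)$
and $|\eta_\lambda(\wh\theta)|\ge c_J|\wh\theta-\theta_\lambda|$. With
\eqref{eq:incr}, these give first $\wh\theta-\theta_\lambda=O_p(\sqrt V)$ and then
$R(\wh\theta)=o_p(\sqrt V)$. Thus
$\eta_\lambda(\wh\theta)/\sqrt V\rightsquigarrow N(0,1)$. This proves
\eqref{eq:clt1}, since $|\eta_\lambda-\eta(x_0;\cdot)|\le\beta B_\eta$ on
$\Theta_0$ by \eqref{eq:bias}. Under \eqref{eq:equi}, the mean value theorem gives
$\eta_\lambda(\wh\theta)=\{J_\lambda(\theta_\lambda)+o_p(1)\}
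(\wh\theta-\theta_\lambda)$. Since $\theta_\lambda-\theta_0=o(\sqrt V)$ by
\eqref{eq:poproot}, \eqref{eq:clt2} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
Add $\partial_\theta r_\theta$ and $\partial_\theta u_\theta$, $\theta\in\Gamma$,
to the list of functions $a$. Differentiating \eqref{eq:decomp} and using
\eqref{eq:delta} and \eqref{eq:scalar} shows that
$\wh J_\lambda-J_\lambda=O(\delta)$ on $\Gamma$. This difference is
$O(L)$-Lipschitz, so the bound extends to $\Theta_0$. Hence $\wh\eta_\lambda$ is
strictly monotone with probability tending to one, and
$\wh J_\lambda(\wh\theta)/J_\lambda(\theta_\lambda)\to_p1$ by \eqref{eq:equi}.

Next, $|\bar wr_{\wh\theta}-wr_{\theta_\lambda}|\le
C\delta\sqrt L+G|\wh\theta-\theta_\lambda||w|$ and $P_nw^2=O_p(Q)$. The sample
standard deviations of $\bar wr_{\wh\theta}$ and $wr_{\theta_\lambda}$ therefore
differ by $o_p(\sqrt Q)$. Since
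$P(wr_{\theta_\lambda})^4/n\lesssim L^2Q/n=o(Q^2)$, Chebyshev's inequality then
gives $\wh\sigma_{Y-f}^2=\Var(wr_{\theta_\lambda})+o_p(Q)$. Also
$\wh\sigma_f^2=O_p(Q)$, because $|\wh w_j|\le|w|+10\delta\sqrt L$. Thus
$\wh V/V\to_p1$, and \eqref{eq:clt2} with Slutsky's theorem gives the coverage.
\end{proof}

\subsection{Proof of the Technical Lemma}\label{app:lemma}
\noindent
We use Bernstein's inequality in a separable Hilbert space \citep{pinelis}; see
\citet[Theorem~3.3.4]{yurinsky} or \citet[Lemma~2]{smale}. If $\|\xi\|\le B$ and
$P\|\xi\|^2\le\sigma^2$, then for an i.i.d.\ sample $S$ and $t>0$, with
probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:bernstein}
\|(P_S-P)\xi\|\le\sigma\sqrt{2t/|S|}+2Bt/|S| .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
We may assume $A=1$. Let $\Xi$ be the rank-one operator
$g\mapsto g(X)a=\langle w_X,g\rangle_\lambda\,a$ on $\cH_\lambda$. Its
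Hilbert--Schmidt norm is at most $\sqrt L$. Since $v(X)a=w(X)a+\Xi(v-w)$,
\[
\|(P_S-P)\{v(X)a\}\|\le\|(P_S-P)\{w(X)a\}\|
+\|(P_S-P)\Xi\|_{\mathrm{HS}}\,\|v-w\|_\lambda .
\]
Apply \eqref{eq:bernstein} with $t=4\log M$ to $\xi=w(X)a$, with
$(\sigma,B)=(\sqrt Q,L)$, and to $\xi=\Xi$, with $\sigma=B=\sqrt L$. In both cases
$B\lesssim\sigma\sqrt L$ by Proposition~\ref{prop:order}. The right side of
\eqref{eq:bernstein} is therefore
$\{\sqrt8+O(\delta)\}\,\sigma\sqrt{\log M/|S|}$, uniformly in $a$ and $S$. For
large $n,N$ the factor in braces is at most $3$.
\end{proof}

\subsection{Comparison with the Original Proof}\label{app:compare}
\noindent
From \citet{sui} we keep the bias bound, the rescaled bump function, the resolvent
identity (here in the form \eqref{eq:normal}), the function $b$, and the outline
of the Lindeberg and variance arguments. The table shows what replaces the rest.
Lemma numbers on the left are theirs.
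\begin{center}\small
\begin{tabular}{p{0.47\linewidth}p{0.44\linewidth}}
\toprule
Original proof & This proof\\
\midrule
Sobolev interpolation and spectral bands (Proposition~1, Lemmas~1, 2)
 & One test function in \eqref{eq:bias}\\
Operator Bernstein inequality and weight error (Lemmas~4, 6, 12)
 & \eqref{eq:key} with $a=w_X$\\
Oracle and interaction terms, by conditioning or U-statistics (Lemmas~5, 7, 13)
 & \eqref{eq:key} with $a=r_{\theta_\lambda}$ and $a=u_{\theta_\lambda}$\\
Second-order resolvent expansion (Lemma~8)
 & \eqref{eq:key} with $a=b$\\
Uniform invertibility of the empirical Jacobian (Lemmas~9, 14)
 & Not needed; \eqref{eq:key} for increments\\
\bottomrule
\end{tabular}
\end{center}

\section{Two Examples}\label{app:examples}
\noindent
These examples explain the form of our statements and are not used in the proofs.
In both, $X$ is uniform on $[-1,1]$, $x_0=0$, $\Theta_0=[-1,1]$, and
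$\|g\|_\cH^2=P(g^2+g'^2)$. The eigenfunctions are $1$ and
$\sqrt2\cos\{k\pi(x+1)/2\}$, with eigenvalues $1$ and $(1+k^2\pi^2/4)^{-1}$. The
kernel conditions thus hold with $m=d=1$. Solving
$\langle w,g\rangle_\lambda=g(0)$ gives
\[
w(x)=\frac{\gamma\cosh\{\gamma(1-|x|)\}}{(1+\lambda)\sinh\gamma}>0,\qquad
\gamma=\sqrt{1+1/\lambda},\qquad Pw=\frac1{1+\lambda}.
\]
We take $N=2n^2$ and $\lambda=n^{-3/2}$, which meet all rate conditions here and
in \citet{sui}. The responses below are tuples, but they may be coded measurably
as real numbers. Each $\varepsilon$ denotes an independent uniform sign.

\begin{example}[Condition \eqref{eq:equi} cannot be omitted]\label{ex:clt}
Let $Y=(X,\varepsilon)$, $f(x)=(x,1)$, and, with $0/0=0$,
\[
\ell(Y;\theta)=\varepsilon-\theta-\frac{\theta^3}{\theta^2+X^2}.
\]
For each $Y$, the derivative $\partial_\theta\ell$ is continuous in $\theta$ and
lies in $[-3,-1]$. Also $|\partial_x\eta|\le1$ and $\Var(\ell_\theta|X)=1$. Since
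$w>0$, Assumptions~\ref{as:sample}--\ref{as:var} hold, with
$\theta_\lambda=\theta_0=0$. We have $\partial_\theta\ell(Y;0)=-1$ whenever
$X\ne0$, so $J_\lambda(0)\to-1$. But $\eta(0;\theta)=-2\theta$. By
\eqref{eq:clt1}, the statistic in \eqref{eq:clt2} converges to $N(0,1/4)$.
\end{example}

\begin{example}[The root need not be unique]\label{ex:roots}
Let $Y=(X,\varepsilon_1,\varepsilon_2,\dots)$ and $f\equiv(0,1,1,\dots)$. Fix a
smooth $\varphi$ supported in $(1,2)$ with $\varphi(3/2)=2$. Put $\nu(0)=0$ and
$\nu(x)=\exp(e^{2/|x|})$ for $x\neq0$, and let
\[
\ell(Y;\theta)=-\theta+\theta\sum_{1\le k\le\nu(X)}\varepsilon_k\,\varphi(2^k\theta).
\]
The sum is finite and its terms have disjoint supports, so $\partial_\theta\ell$
is continuous in $\theta$ and uniformly bounded. Also
$u_\theta=\eta(x;\theta)=-\theta$. Hence
Assumptions~\ref{as:sample}--\ref{as:kernel} hold and
$\theta_\lambda=\theta_0=0$. The right side of \eqref{eq:main} is zero, and $0$ is
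a root of $\wh\eta_\lambda$.

With probability at least $1-(1-2^{-n})^{4^n}\to1$, there is a $k\le4^n$ such that
$\varepsilon_k\bar w(X)=|\bar w(X)|$ at all $n$ labeled observations. On
$I=\{0<|x|\le1/\log n\}$ we have $\nu\ge4^n$. With
$\wh c=\frac12\sum_jP_{U_j}\wh w_j$, it follows that
\[
\frac{\wh\eta_\lambda(\theta)}{\theta}=-\wh c\quad\text{at }\theta=2^{-k},
\qquad
\frac{\wh\eta_\lambda(\theta)}{\theta}\ge-\wh c+2P_n(\bar w1_I)
\quad\text{at }\theta=\tfrac32\,2^{-k}.
\]
By Lemma~\ref{lem:key} and \eqref{eq:delta}, $\wh c=Pw+o_p(1)$ and
$P_n(\bar w1_I)=P(w1_I)+o_p(1)$. Both $Pw$ and $P(w1_I)$ tend to $1$, by the
formula for $w$. So, with probability tending to one, $\wh\eta_\lambda$ has a
second root, and that root violates \eqref{eq:main}. By Rolle's theorem,
$\wh J_\lambda$ then vanishes somewhere in $\Theta_0$. The uniform lower bound on
$|\wh J_\lambda|$ in Lemmas~9 and~14 of \citet{sui} therefore needs a further
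hypothesis, such as the Lipschitz condition of Corollary~\ref{cor:ci}.
\end{example}

\end{document}
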